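\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inte}{int}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Landweber-type operators and the norm convergence of their orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For which bounded linear operators $A$ does the Landweber iteration for a
consistent problem $Ax\in Q$ converge in norm, whatever the closed convex set
$Q$? We prove that these are exactly the operators which are surjective or have
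finite rank. The answer is the same for the extrapolated iteration. For every
other $A$ we construct a single cone $Q$ such that, from an open dense set of
starting points, no choice of nonnegative step sizes and momentum coefficients
gives norm convergence to a solution. We also settle the question for compact
sets, for sets with interior points and for firmly nonexpansive operators.
\end{abstract}

\section{Preliminaries}

All Hilbert spaces in this paper are real. We write $d(x,C)$ for the distance
from $x$ to $C$, $P_C$ for the metric projection onto a nonempty closed convex
set $C$, and $\cone M$ for the set of finite nonnegative linear combinations of
elements of $M$.

An operator $S:\HH\to\HH$ with $\Fix S\neq\emptyset$ is
\textit{quasi-nonexpansive} (QNE) if the inequality
\[
\|Sx-x^*\|^2\le\|x-x^*\|^2-\alpha\|Sx-x\|^2,\qquad x\in\HH,\ x^*\in\Fix S,
\]
holds with $\alpha=0$, and \textit{strongly quasi-nonexpansive} (SQNE) if it
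holds with some $\alpha>0$. For a QNE operator, $\Fix S$ is closed and convex
and
\begin{equation}\label{e-qne}
\|Sx-x\|^2\le 2\langle Sx-x,x^*-x\rangle ,\qquad x\in\HH,\ x^*\in\Fix S .
\end{equation}
The operator $S$ satisfies the \textit{demi-closedness} (DC) \textit{principle}
if $x^k\rightharpoonup x$ and $Sx^k-x^k\to0$ imply $x\in\Fix S$. It is
\textit{firmly nonexpansive} (FNE) if
$\langle Sx-Sy,x-y\rangle\ge\|Sx-Sy\|^2$ for all $x,y$. An FNE operator with a
fixed point is SQNE and satisfies the DC principle. These facts can be found in
\cite{Ceg12}.

A QNE operator $S$ is \textit{approximately shrinking} (AS) \cite{CZ14}, or
boundedly regular \cite{CRZ20}, if for every bounded sequence $\{x^k\}$
\[
Sx^k-x^k\to0\quad\Longrightarrow\quad d(x^k,\Fix S)\to0 .
\]
Metric projections are FNE and AS. If $S$ is SQNE and AS, then each orbit
$\{S^kx\}$ is Fej\'er monotone with $d(S^kx,\Fix S)\to0$, and so it converges in
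norm to a fixed point \cite[Theorem 2.16]{BB96}.

We also use the Karush--Kuhn--Tucker conditions for a cone
$K=\{y:\langle y,u_j\rangle\le0,\ j\in I\}$ with $I$ finite. They read
\begin{equation}\label{e-kkt}
y-P_Ky=\sum_{j\in I}\lambda_ju_j,\qquad \lambda_j\ge0,\qquad
\lambda_j\langle P_Ky,u_j\rangle=0 .
\end{equation}

\section{Landweber-type operators and Landweber sequences}

Throughout, $A:\HH_1\to\HH_2$ is a nonzero bounded linear operator and
$T:\HH_2\to\HH_2$ is a QNE operator with
\[
F:=A^{-1}(\Fix T)\neq\emptyset .
\]

\begin{definition}[\cite{Ceg16}]
The \textit{Landweber-type operator} related to $T$ and its
\textit{extrapolation} are given by
\begin{align*}
Vx&:=x+\frac{1}{\|A\|^2}A^*(TAx-Ax),\\
V_\tau x&:=x+\frac{\|TAx-Ax\|^2}{\|A^*(TAx-Ax)\|^2}A^*(TAx-Ax),
\end{align*}
with $V_\tau x:=x$ for $x\in F$. If $T=P_Q$, we call $V$ the \textit{Landweber
operator} related to $Q$.
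\end{definition}

Cegielski \cite[Theorem 8 and Corollary 9]{Ceg16} proved that $V$ and $V_\tau$
are QNE with $\Fix V=\Fix V_\tau=F$, and that they are SQNE if $T$ is. Moreover,
$V_\tau x-x=\tau(x)(Vx-x)$ with $\tau(x)\ge1$. He also showed that the DC
principle passes from $T$ to $V$ and $V_\tau$. In particular, for $T=P_Q$ their
orbits converge weakly, with no assumption on $A$.

The known results on norm convergence do restrict $A$ or $Q$. Cegielski
\cite[Theorem 14]{Ceg16} announced that the AS property passes from $T$ to $V$
and $V_\tau$ if $\HH_2=\mathbb{R}^m$. Cegielski and Al-Musallam
\cite[Theorem 4.2]{CM16} treated compact operators with closed range.
Cegielski, Reich and Zalas \cite[Theorem 4.7]{CRZ20} assumed that $\im A$ is
closed and that the pair $\{\im A,\Fix T\}$ is boundedly regular. Some
restriction is needed. Indeed, if $A$ is the embedding of a hyperplane $H$, then
$V$ is the restriction of $P_HP_Q$ to $H$, and Hundal \cite{Hun04} found a cone
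$Q$ for which an orbit of $P_HP_Q$ does not converge in norm.

We ask \textit{which operators $A$ transfer the AS property from every $T$ to
$V$, and which give norm convergence for every $Q$}. Since $V_\tau$ differs from
$V$ only in the step size, we also ask whether a better step size can help for
the remaining operators. The next definition covers all step sizes at once.

\begin{definition}
We call $\{x^k\}_{k=0}^\infty\subseteq\HH_1$ a \textit{Landweber sequence} if
\begin{equation}\label{e-ls}
x^{k+1}-x^k\in\cone\{Vx^i-x^i:0\le i\le k\},\qquad k\ge0 .
\end{equation}
We say that $V$ \textit{stalls} if both of the following hold:
\begin{enumerate}
\item[(S1)] for each $x^0$ in an open dense subset of $\HH_1$ there is $c>0$
such that every Landweber sequence starting at $x^0$ satisfies
$\inf_kd(x^k,F)\ge c$;
\item[(S2)] for each $\varepsilon>0$ there is $x^0\notin F$ such that every
Landweber sequence starting at $x^0$ satisfies
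$\inf_kd(x^k,F)\ge(1-\varepsilon)\,d(x^0,F)$.
\end{enumerate}
\end{definition}

Orbits of $V$, of $V_\tau$ and of any other generalized relaxation of $V$ are
Landweber sequences. So are all sequences
\[
x^{k+1}=x^k+t_k(Vx^k-x^k)+\beta_k(x^k-x^{k-1}),\qquad x^{-1}:=x^0,
\]
with $t_k,\beta_k\ge0$. These parameters may be unbounded and may be chosen with
full knowledge of $F$. The two interlaced sequences of Nesterov's method also
form a Landweber sequence.

The questions are answered in Theorems \ref{t-stall} and \ref{t-main} below.

\section{Norm convergence of orbits}

We begin with four sufficient conditions. They are variants of known results
(see \cite{CM16,CRZ20} for (i), (ii) and (iv), and \cite{WHLY17} for the
interior point condition in (iii)). The work lies in showing that they cannot be
weakened.

\begin{proposition}\label{p-suff}
The operators $V$ and $V_\tau$ are AS in each of the following cases:
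\begin{enumerate}
\item[\rm(i)] $A$ has finite rank and $T$ satisfies the DC principle;
\item[\rm(ii)] $A$ is surjective and $T$ is AS;
\item[\rm(iii)] $\im A$ is dense, $T$ is AS and $\inte\Fix T\ne\emptyset$;
\item[\rm(iv)] $\im A$ is closed, $T$ is AS and $\Fix T$ is compact.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\tau\ge1$, it suffices to consider $V$. Let $\{x^k\}$ be bounded and
$Vx^k-x^k\to0$. It is enough to prove $\liminf_kd(x^k,F)=0$, because this then
applies to every subsequence. Both $V-\Id$ and $F$ are invariant under
translations by $\ker A$, so we may assume that $x^k\in(\ker A)^\perp$. As in
the proof of \cite[Theorem 8]{Ceg16}, inequality (\ref{e-qne}) gives, for
$x^*\in F$,
\[
\|TAx^k-Ax^k\|^2\le2\|A\|^2\,\|Vx^k-x^k\|\,\|x^*-x^k\|\to0 .
\]

(i) The space $(\ker A)^\perp$ is finite-dimensional, so a subsequence of
$\{x^k\}$ converges in norm. Its limit belongs to $F$ by the DC principle.

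In the other cases put $y^k:=P_{\Fix T}Ax^k$. As $T$ is AS, we have
$d_k:=\|Ax^k-y^k\|\to0$.

(ii) $A$ has a bounded right inverse $R$, and $x^k+R(y^k-Ax^k)\in F$.

(iii) Choose $x^*$ and $\rho>0$ such that $\Fix T$ contains the closed ball of
radius $\rho$ around $Ax^*$. If $d_k>0$, then $A$ maps the point
$(\rho x^k+d_kx^*)/(\rho+d_k)$ to a convex combination of $y^k$ and
$Ax^*+\rho(Ax^k-y^k)/d_k$. This point therefore lies in $F$, and
$d(x^k,F)\le d_k\|x^k-x^*\|/\rho$.

(iv) A subsequence of $\{Ax^k\}$ converges to a point of $\Fix T$. Since $A$ is
bounded below on $(\ker A)^\perp$, the corresponding subsequence of $\{x^k\}$
converges to a point of $F$.
\end{proof}

We turn to the counterexamples. With an orthonormal sequence $\{e_i\}_{i\ge1}$
we associate $z_0:=0$ and, for $j\ge1$,
\begin{equation}\label{e-z}
s_j:=\sum_{i=1}^j(j+1-i)e_i,\quad \nu_j:=\|s_j\|,\quad
z_j:=\frac{s_j}{\nu_j},\quad a_j:=z_{j-1}-z_j .
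\end{equation}
Since $\nu_j^2=j(j+1)(2j+1)/6\ge j^3/3$, we have
\[
\delta_n:=16\sum_{j>n}\frac1{\nu_j}\le\frac{56}{\sqrt n},\qquad n\ge1 .
\]

\begin{lemma}\label{l-z}
The vectors {\rm(\ref{e-z})} have the following properties:
\begin{enumerate}
\item[\rm(i)] $z_j\rightharpoonup0$;
\item[\rm(ii)] $\langle a_i,z_j\rangle\le0$ for $1\le i\le j$;
\item[\rm(iii)] there is $n_0\ge2$ such that for all $m>n_0$ we have $\nu_m>8$
and
\[
\nu_ma_m=\nu_{m-2}a_{m-1}+\kappa_mz_{m-1}-e_m\quad\text{with }|\kappa_m|\le1;
\]
\item[\rm(iv)] $\{a_j\}_{j\ge2}$ and $\{e_i\}_{i\ge1}$ have the same closed
linear span, and $\{a_j\}_{j\ge2}$ has a biorthogonal sequence
$\{b_j\}_{j\ge2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\|z_j\|=1$ and $0\le\langle z_j,e_i\rangle\le j/\nu_j\to0$.

(ii) For $1\le i\le j$,
\[
\langle s_i,s_j\rangle=\sum_{l=1}^il(l+j-i)=\frac{i(i+1)(3j-i+1)}6>0 .
\]
This settles the case $i=1$. For $i\ge2$ the quotient
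\[
\frac{\langle z_i,z_j\rangle}{\langle z_{i-1},z_j\rangle}
=\frac{\nu_{i-1}}{\nu_i}\cdot\frac{i+1}{i-1}\cdot\frac{3j-i+1}{3j-i+2}
\]
increases with $j\ge i$. At $j=i$ it is at least $1$ by the Cauchy--Schwarz
inequality.

(iii) We have $s_m-2s_{m-1}+s_{m-2}=e_m$. Substituting $z_m=z_{m-1}-a_m$ and
$z_{m-2}=z_{m-1}+a_{m-1}$ gives the identity with
$\kappa_m=\nu_m-2\nu_{m-1}+\nu_{m-2}$. The second derivative of
$\sqrt{t(t+1)(2t+1)/6}$ is $O(t^{-1/2})$ as $t\to\infty$, so $\kappa_m\to0$.

(iv) By (i), $\sum_{i=j+1}^ma_i=z_j-z_m\rightharpoonup z_j$ as $m\to\infty$.
Hence the closed span of $\{a_i\}_{i\ge2}$ contains all $z_j$, and so all $e_j$.
The inner product of $e_l-2e_{l+1}+e_{l+2}$ with $s_j$ is $1$ for $j=l$ and $0$
otherwise. Thus
\[
b_m:=\sum_{l=1}^{m-1}\nu_l(e_l-2e_{l+1}+e_{l+2})
\]
satisfies $\langle b_m,z_j\rangle=1$ for $1\le j<m$ and
$\langle b_m,z_j\rangle=0$ for $j\ge m$. For $j,m\ge2$ it follows that
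$\langle b_m,a_j\rangle$ is $1$ if $j=m$ and $0$ otherwise.
\end{proof}

Let $I$ be either $\{1,2,\dots\}$ or $\{2,3,\dots\}$. In the next two statements
we suppose that $\{e_i\}\subseteq\HH_1$ and that vectors $u_j\in\HH_2$ are given
with
\begin{equation}\label{e-u}
A^*u_j=a_j\quad\text{and}\quad
\langle u_{j+1},u_l\rangle\ge2\langle u_j,u_l\rangle>0
\qquad\text{for all }j,l\in I .
\end{equation}
We let $V$ be the Landweber operator related to the closed convex cone
\begin{equation}\label{e-Q}
Q:=\{y\in\HH_2:\langle y,u_j\rangle\le0\text{ for all }j\in I\},
\end{equation}
so that $F=\{x:\langle x,a_j\rangle\le0\text{ for all }j\in I\}$. Condition
(\ref{e-u}) forces $V$ to use a constraint only when the preceding ones are
violated much less.

\begin{lemma}\label{l-proj}
For every $x\notin F$ there is $m=m(x)\in I$ such that
\begin{enumerate}
\item[\rm(i)] $x-Vx\in\cone\{a_j:j\in I,\ j\le m\}$;
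\item[\rm(ii)] $\langle x,a_m\rangle>0$, and
$\langle x,a_j\rangle\le2^{j-m}\langle x,a_m\rangle$ for $j\in I$, $j\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y:=Ax$. Then $\langle y,u_j\rangle=\langle x,a_j\rangle\le2\|x\|$ for all
$j\in I$. Choose $i\in I$ with $\langle x,a_i\rangle>0$, and $N\ge i$ with
$2^{N-i}\langle x,a_i\rangle\ge2\|x\|$. Let $K\supseteq Q$ be the cone defined
by the inequalities in (\ref{e-Q}) with $j\le N$. By (\ref{e-kkt}),
$y-P_Ky=\sum_{l\le N}\lambda_lu_l$, where the $\lambda_l\ge0$ are not all zero.
By (\ref{e-u}), the numbers $\gamma_j:=\langle y-P_Ky,u_j\rangle$ satisfy
$\gamma_{j+1}\ge2\gamma_j>0$ for all $j\in I$.

For $j\le N$ we have $\langle x,a_j\rangle\le\gamma_j$, because $P_Ky\in K$.
The same inequality holds for $j>N$, because then
$\gamma_j\ge2^{j-i}\gamma_i\ge2^{j-i}\langle x,a_i\rangle\ge2\|x\|$. Hence
$P_Ky\in Q$, so $P_Qy=P_Ky$ and
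\[
x-Vx=\|A\|^{-2}\sum_{l\le N}\lambda_la_l .
\]
Let $m$ be the largest index with $\lambda_m>0$. Then (i) holds, and
$\langle x,a_m\rangle=\gamma_m>0$ by (\ref{e-kkt}). Finally,
$\langle x,a_j\rangle\le\gamma_j\le2^{j-m}\gamma_m$ for $j\le m$.
\end{proof}

\begin{proposition}\label{p-est}
For every Landweber sequence and every $n\ge n_0$,
\begin{equation}\label{e-est}
d(x^k,F)\ge\langle x^0,z_n\rangle-\delta_n\|x^0\|,\qquad k\ge0 .
\end{equation}
Consequently, $V$ stalls.
\end{proposition}

\begin{proof}
If $x^*\in F$, then $\{\langle x^*,z_j\rangle\}_{j\ge1}$ is nondecreasing and
tends to $0$, so its terms are nonpositive. Therefore
\begin{equation}\label{e-dist}
d(x,F)\ge\langle x,z_j\rangle\qquad\text{for all }x\in\HH_1,\ j\ge1 .
\end{equation}
We may assume that the right-hand side of (\ref{e-est}) is positive. Put
$r:=\|x^0\|$ and
\[
c_m:=\langle x^0,z_n\rangle-16r\sum_{j=n+1}^m\frac1{\nu_j}\in(0,r],
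\qquad m\ge n .
\]
Set $m(x):=0$ for $x\in F$, $N_0:=n$ and $N_{k+1}:=\max\{N_k,m(x^k)\}$. By
(\ref{e-ls}) and Lemma \ref{l-proj}(i),
\begin{equation}\label{e-span}
x^k-x^{k+1}\in\cone\{a_j:j\le N_{k+1}\},\qquad
x^k-x^0\in\spn\{e_i:i\le N_k\}.
\end{equation}
In view of (\ref{e-dist}), inequality (\ref{e-est}) follows from
\begin{equation}\label{e-ind}
\langle x^k,z_{N_k}\rangle\ge c_{N_k},
\end{equation}
which we prove by induction. For $k=0$ it is an equality.

Suppose that (\ref{e-ind}) holds for $k$. Write $p:=N_k$, $m:=N_{k+1}$ and
$\xi_j:=\langle x^k,z_j\rangle$. By (\ref{e-span}) and Lemma \ref{l-z}(ii), we
have $\langle x^{k+1},z_m\rangle\ge\xi_m$, however long the step is. So it
suffices to show that $\xi_m\ge c_m$. For $m=p$ this is the induction
hypothesis.

Let $m>p$. Then $m=m(x^k)$, and (\ref{e-span}) gives
$|\langle x^k,e_m\rangle|=|\langle x^0,e_m\rangle|\le r$. Put
$\Delta:=\langle x^k,a_m\rangle=\xi_{m-1}-\xi_m>0$. Lemmas \ref{l-z}(iii) and
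\ref{l-proj}(ii) yield
\[
\nu_m\Delta\le\frac{\nu_{m-2}}2\Delta+|\xi_{m-1}|+r
\le\Bigl(\frac{\nu_m}2+1\Bigr)\Delta+|\xi_m|+r .
\]
As $\nu_m>8$, we get $\Delta\le4(|\xi_m|+r)/\nu_m$. For the same reason the
function $\psi(t):=t+8(|t|+r)/\nu_m$ is strictly increasing. Using Lemma
\ref{l-proj}(ii) again, we obtain
\[
c_p\le\xi_p=\xi_m+\sum_{j=p+1}^m\langle x^k,a_j\rangle
\le\xi_m+2\Delta\le\psi(\xi_m).
\]
On the other hand, $\psi(c_m)\le c_m+16r/\nu_m=c_{m-1}\le c_p$. Hence
$\xi_m\ge c_m$, and (\ref{e-est}) is proved.

The set $\Omega:=\bigcup_{n\ge n_0}\{x:\langle x,z_n\rangle>\delta_n\|x\|\}$ is
open. It is also dense: for any $x$ and any $\rho>0$ it contains $x+\rho z_n$
for large $n$, since $z_n\rightharpoonup0$ and $\delta_n\to0$. This gives (S1).
By (\ref{e-dist}) and $0\in F$ we have $d(z_n,F)=1$, so (S2) holds with
$x^0=z_n$ for large $n$.
\end{proof}

It remains to satisfy (\ref{e-u}) for a prescribed operator $A$. If
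$\ker A^*\ne\{0\}$, we can add large multiples of a vector of $\ker A^*$ to the
$u_j$. In general only approximate null vectors of $A^*$ are available. Since
the step sizes are unbounded, we compensate exactly for the error which they
cause.

\begin{proposition}\label{p-real}
Suppose that
\begin{enumerate}
\item[\rm(a)] $\im A$ is infinite-dimensional and not dense, or
\item[\rm(b)] $\im A$ is not closed.
\end{enumerate}
Then there are an orthonormal sequence $\{e_i\}\subseteq\HH_1$ and vectors
$u_j\in\HH_2$ satisfying {\rm(\ref{e-u})} with $I=\{2,3,\dots\}$. In case
{\rm(a)} they can be chosen so that the cone {\rm(\ref{e-Q})} has an interior
point. In case {\rm(b)} they can be chosen so that $A$ is compact on the closed
span of $\{e_i\}$.
\end{proposition}

\begin{proof}
Let $\hat a_j,\hat b_j$, $j\ge2$, be the vectors of (\ref{e-z}) and Lemma
\ref{l-z}(iv) for the standard basis $\{\hat e_i\}$ of $\ell^2$.

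\smallskip
\textit{Step 1. We choose $g_i\in\HH_2$, $i\ge1$, such that the vectors
$f_i:=A^*g_i$ are orthonormal.}

In case (a), $\im A^*$ is infinite-dimensional. Take any orthonormal sequence
$\{f_i\}$ in $\im A^*$, and take the preimages $g_i$ in $(\ker A^*)^\perp$.

In case (b), $0$ is an accumulation point of the spectrum of $AA^*$. Indeed,
otherwise $A^*$ would be bounded below on $(\ker A^*)^\perp$, and $\im A$ would
be closed. Choose pairwise disjoint open intervals $\Lambda_n\subseteq(0,1/n)$
which meet the spectrum, and unit vectors $\omega_n$ in the corresponding
spectral subspaces. These subspaces are mutually orthogonal and invariant under
$AA^*$. Hence each of the sequences $\{\omega_n\}$, $\{A^*\omega_n\}$ and
$\{AA^*\omega_n\}$ is orthogonal, and
\[
0<\|A^*\omega_n\|^2\le\frac1n,\qquad
\|AA^*\omega_n\|^2\le\frac1n\|A^*\omega_n\|^2 .
\]
In particular, $A$ is compact on the closed span $W$ of $\{A^*\omega_n\}$. Put
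$g_i:=\omega_{2i-1}/\|A^*\omega_{2i-1}\|$.

In both cases fix numbers $R_j$, $M_j$, $\varepsilon_j$, $j\ge2$, with
\[
R_j=2\sum_{i\le j}\|g_i\|,\quad M_j\ge2^{j+1}R_j,\quad M_{j+1}\ge8M_j,\quad
\varepsilon_j=\frac{2^{-j}}{M_j\|\hat b_j\|}.
\]

\smallskip
\textit{Step 2. We choose $q\in\{1,\frac12\}$ and $w_j\in\HH_2$, $j\ge2$, such
that}
\begin{equation}\label{e-w}
\langle w_j,w_l\rangle=q^{|j-l|},\quad\|A^*w_j\|\le\varepsilon_j,\quad
w_j\perp g_i,\quad A^*w_j\perp f_i
\end{equation}
\textit{for all $j,l\ge2$ and $i\ge1$.}

In case (a) take $q=1$ and $w_j=w$, a fixed unit vector of $\ker A^*$.

In case (b) take $q=\frac12$. Choose a subsequence $\{\omega'_l\}_{l\ge2}$ of
$\{\omega_{2n}\}$ with
$\|A^*\omega_l'\|\le\min\{\varepsilon_2,\dots,\varepsilon_l\}$, and put
\[
w_j:=\frac{\sqrt3}2\sum_{l\ge j}2^{j-l}\omega'_l .
\]
Then (\ref{e-w}) follows from the orthogonality of $\{\omega_n\}$ and of
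$\{A^*\omega_n\}$ by summing geometric series.

\smallskip
\textit{Step 3. We define $u_j$ and $e_i$.}

Put $p_j:=M_jA^*w_j$, so that $\|p_j\|\le2^{-j}/\|\hat b_j\|$. For a finitely
supported real sequence $\{\alpha_j\}_{j\ge2}$, biorthogonality gives
$|\alpha_j|\le\|\hat b_j\|\,\|\sum_l\alpha_l\hat a_l\|$. Therefore
\[
\Bigl\|\sum_j\alpha_jp_j\Bigr\|\le\Bigl\|\sum_j\alpha_j\hat a_j\Bigr\| .
\]
Thus the matrix with entries
$\langle\hat a_j,\hat a_l\rangle-\langle p_j,p_l\rangle$ is positive
semidefinite, that is, it is the Gram matrix of a sequence in some Hilbert
space. Applying the Gram--Schmidt process to that sequence, we find
$h_j\in\spn\{f_1,\dots,f_j\}$ with
\[
\langle h_j,h_l\rangle=\langle\hat a_j,\hat a_l\rangle-\langle p_j,p_l\rangle,
\qquad j,l\ge2 .
\]
In particular, $\|h_j\|\le2$. Define
\[
v_j:=\sum_{i\le j}\langle h_j,f_i\rangle g_i,\qquad u_j:=v_j+M_jw_j .
\]
Then $\|v_j\|\le R_j$ and $A^*u_j=h_j+p_j$. By (\ref{e-w}), $h_j\perp p_l$ for
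all $j,l$, so
$\langle A^*u_j,A^*u_l\rangle=\langle\hat a_j,\hat a_l\rangle$. By Lemma
\ref{l-z}(iv), the map $\hat a_j\mapsto A^*u_j$ extends to a linear isometry
$J:\ell^2\to\HH_1$. For the orthonormal sequence $e_i:=J\hat e_i$ we have
$a_j=J\hat a_j=A^*u_j$ for $j\ge2$. This is the first condition in (\ref{e-u}).

\smallskip
\textit{Step 4. We verify the remaining assertions.}

By (\ref{e-w}),
$\langle u_j,u_l\rangle=\langle v_j,v_l\rangle+G_{j,l}$, where
$G_{j,l}:=M_jM_lq^{|j-l|}$. Moreover,
\[
|\langle v_j,v_l\rangle|\le R_jR_l\le\tfrac14M_jM_l2^{-j-l}\le\tfrac14G_{j,l},
\qquad G_{j+1,l}\ge8qG_{j,l}\ge4G_{j,l}.
\]
Hence $0<\langle u_j,u_l\rangle\le\frac54G_{j,l}$ and
$\langle u_{j+1},u_l\rangle\ge3G_{j,l}$. This gives the second condition in
(\ref{e-u}).

In case (a) we have $\langle w,u_j\rangle=M_j$ and $\|u_j\|\le2M_j$, so $Q$
contains the ball of radius $\frac12$ around $-w$. In case (b) all $h_j$ and
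$p_j$ lie in $W$, and hence so do all $e_i$.
\end{proof}

\begin{theorem}\label{t-stall}
Let $A$ have infinite rank.
\begin{enumerate}
\item[\rm(i)] If $A$ is not surjective, then there is a closed convex cone
$Q\subseteq\HH_2$ whose Landweber operator stalls. If $\im A$ is not dense, then
$Q$ can be chosen with nonempty interior.
\item[\rm(ii)] There is an FNE operator $T$ with $T0=0$ whose Landweber-type
operator stalls.
\item[\rm(iii)] If $\im A$ is not closed, then there are a compact convex set
$Q'\ni0$ and a point $x^0$ whose orbits under the operators $V$ and $V_\tau$
related to $Q'$ stay at distance at least $\frac12$ from $A^{-1}(Q')$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The range of $A$ is not dense or not closed. Apply Propositions
\ref{p-real} and \ref{p-est}.

(ii) Define $E:\HH_2\to\HH_2\times\mathbb{R}$ by $Ey:=(y,0)$. Let $Q$ be the
cone which (i) provides for the operator $EA$, and put $T:=E^*P_QE$. Then
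$T0=0$ and
\[
\langle Ty-Ty',y-y'\rangle\ge\|P_QEy-P_QEy'\|^2\ge\|Ty-Ty'\|^2 .
\]
Since $E^*E=\Id$, we have $\|EA\|=\|A\|$ and
$A^*(T-\Id)A=(EA)^*(P_Q-\Id)EA$. So the pairs $(A,T)$ and $(EA,P_Q)$ have the
same operator $V$, and hence the same set $F=\Fix V$.

(iii) Take $\{e_i\}$ and $Q$ from case (b) of Proposition \ref{p-real}. Let $B$
be the closed unit ball of the closed span of $\{e_i\}$, and let $Q'$ be the
closed convex hull of $P_Q(A(B))$. As $A(B)$ is relatively compact, $Q'$ is
compact. We have $0\in Q'\subseteq Q$, so $P_{Q'}Ax=P_QAx$ for $x\in B$.

The operators $V$ and $V_\tau$ related to $Q$ are QNE and fix $0$. By Lemma
\ref{l-proj}(i), they therefore map $B$ into itself. Thus their orbits starting
in $B$ do not change when $Q$ is replaced by $Q'$. Since
$A^{-1}(Q')\subseteq A^{-1}(Q)$, the claim follows from (\ref{e-est}) with
$x^0=z_n$, where $n\ge n_0$ and $\delta_n\le\frac12$.
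\end{proof}

We can now state the characterization.

\begin{theorem}\label{t-main}
Fix a row of the following table. Let $\mathcal{T}$ be the class of SQNE
operators $T$ on $\HH_2$ which have the property in that row and satisfy
$\im A\cap\Fix T\neq\emptyset$.
\begin{center}\upshape
\begin{tabular}{cll}
\hline
 & property of $T$ & condition on $A$\\
\hline
1 & DC principle & finite rank\\
2 & AS & finite rank or surjective\\
3 & AS and $\inte\Fix T\ne\emptyset$ & finite rank or dense range\\
4 & AS and $\Fix T$ compact & closed range\\
\hline
\end{tabular}
\end{center}
Then the following statements are equivalent:
\begin{enumerate}
\item[\rm(i)] $A$ satisfies the condition in that row;
\item[\rm(ii)] $V$ is AS for every $T\in\mathcal{T}$;
\item[\rm(iii)] $V_\tau$ is AS for every $T\in\mathcal{T}$;
\item[\rm(iv)] all orbits of $V$ converge in norm for every $T\in\mathcal{T}$;
\item[\rm(v)] all orbits of $V_\tau$ converge in norm for every
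$T\in\mathcal{T}$.
\end{enumerate}
The equivalence remains true if $\mathcal{T}$ is restricted to FNE operators in
row~1, and to metric projections in rows 2--4.
\end{theorem}

\begin{proof}
An AS operator $T$ satisfies the DC principle, because $d(\cdot,\Fix T)$ is
weakly lower semicontinuous. Hence Proposition \ref{p-suff} shows that (i)
implies (ii) and (iii) in every row. Since $V$ and $V_\tau$ are SQNE, (ii)
implies (iv) and (iii) implies (v).

Suppose that (i) fails. Then $A$ has infinite rank. Apply part (ii) of Theorem
\ref{t-stall} in row 1, part (i) in rows 2 and 3, and part (iii) in row 4. We
obtain an operator $T$ of the restricted class, together with orbits of $V$ and
of $V_\tau$ which stay at a positive distance from $F$. If such an orbit
$\{x^k\}$ converged in norm, then $\|Vx^k-x^k\|\le\|x^{k+1}-x^k\|\to0$. Here $V$
is continuous, so the limit would belong to $F$, which is impossible. Thus (iv)
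and (v) both fail.
\end{proof}

\begin{remark}
Unit vectors which drift weakly to zero in small steps, combined with an
additional coordinate of rapidly changing scale, are the idea of Hundal's
example \cite{Hun04}. That example was simplified by Matou\v{s}kov\'a and Reich
\cite{MR03}, by Kopeck\'a \cite{Kop08}, whose cone has nonempty interior, and by
Bauschke and Tung \cite{BT26a}. Its consequence for the CQ-method was noted by
Xu \cite{Xu10}.

The closest result to Theorem \ref{t-stall} that we know is due to Bauschke and
Tung \cite[Theorem 5.1 and Remark 5.4]{BT26b}. They show that no nonnegative
momentum coefficients make FISTA or Nesterov's method converge in norm on their
example. In our terms, their $A$ is the embedding of a hyperplane, the step size
is $1$, and the starting point comes from a generating ray of the cone. Theorem
\ref{t-stall}(i) holds for all nonnegative step sizes and for an open dense set
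of starting points. By Theorem \ref{t-main}, it also covers every $A$ for which
a counterexample exists.
\end{remark}

\begin{remark}
Theorem \ref{t-stall} becomes false if $x^{k+1}-x^k$ is replaced by
$x^{k+1}-x^0$ in (\ref{e-ls}). The Halpern iterates
$x^{k+1}=\frac1{k+2}x^0+\frac{k+1}{k+2}Vx^k$ satisfy this weaker condition, and
for nonexpansive $V$ they converge in norm to $P_Fx^0$ \cite{Wit92}.
\end{remark}

\section{Examples}

\begin{example}
Let $A:\ell^2\to\ell^2\times\mathbb{R}$, $Ax:=(x,0)$, and let $a_j$ be given by
(\ref{e-z}) for the standard basis. The vectors $u_j:=(a_j,4^j)$ satisfy
(\ref{e-u}) with $I=\{1,2,\dots\}$, because
$|\langle a_j,a_l\rangle|\le4\le\frac14\,4^{j+l}$. The cone (\ref{e-Q}) is
\[
Q=\{(x,t):\langle x,a_j\rangle+4^jt\le0\text{ for all }j\ge1\}.
\]
If $x\in F$, then the sequence $\{\langle x,z_j\rangle\}_{j\ge0}$ starts at $0$,
is nondecreasing and tends to $0$. Hence $F=\{0\}$. The function
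$f(x):=\frac12d^2((x,0),Q)$ is convex, has the nonexpansive gradient $\Id-V$,
and has the unique minimizer $0$. By (\ref{e-est}), for $n\ge n_0$ the gradient
method
\[
x^0=z_n,\qquad x^{k+1}=x^k-t_k\nabla f(x^k)
\]
satisfies $\inf_k\|x^k\|\ge(1-56/\sqrt n)\|x^0\|$ for all choices of $t_k\ge0$.
So this one function is a counterexample to norm convergence to the minimizer
for exact line search, Armijo, Polyak and Barzilai--Borwein steps alike.
\end{example}

\begin{example}
Let $A$ be an integral operator on $L^2[0,1]$ with a square integrable kernel
which is not degenerate. Then $A$ is compact and has infinite rank, so $\im A$
is not closed. For $Q=\{b\}$ with $b\in\im A$, the orbits of $V$ converge in
norm; this goes back to Landweber \cite{Lan51}. By row 4 of Theorem
\ref{t-main}, there is no such kernel for which this result extends from
singletons to all compact convex sets meeting $\im A$. By row 3, it extends to
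all closed convex sets which have interior points and meet $\im A$ exactly when
$A^*$ is injective. This is the case for $(Ax)(s)=\int_0^sx(t)\,dt$.
\end{example}

\begin{example}
The left shift on $\ell^2$ is surjective, so the orbits of $V$ and $V_\tau$
converge in norm for every nonempty closed convex set $Q$. Its adjoint, the
right shift, is an isometry whose range has codimension one. For the right
shift, the orbits converge in norm for every compact convex set meeting the
range, but $V$ stalls for a cone with nonempty interior.
\end{example}

\end{document}
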